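# Non-Stationary Online Resource Allocation: The Price of an Ill-Conditioned Consumption Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Jiang and Wang (2026) study online allocation with finitely many query types, unknown continuous rewards, non-stationary arrivals and one type-only sample per period. They state an $O(\log^3T)$ regret bound whose explicit constants do not involve the consumption matrix $A$. We show that no such bound is possible. With two resources, three equally likely types and all consumptions in $[1,2]$, every policy can be forced to incur regret $\Omega(\sqrt T)$, even if it knows all distributions.

We then determine the correct dependence on $A$. It is governed by the circuit imbalance $\kappa(A)$, the largest coefficient needed to express one type's consumption through other types. For *every* matrix with $\kappa(A)\ge2$, the minimax regret grows as $\kappa(A)^2\log^2T$, up to factors that do not depend on the matrix. Over all matrices with imbalance at most $\kappa$, it is
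$$\Theta\Big(\min\big\{\sqrt T,\ \kappa^2\log^2(e+T/\kappa^4)\big\}\Big)$$
uniformly in $\kappa$ and $T$. One type-only sample per period suffices to attain this rate. In networks with unit consumption, regret is polylogarithmic when each query uses at most two resources. With three resources per query, $O(\log T)$ resources can force regret $\Omega(\sqrt T/\log T)$.

## 1. Introduction

In online resource allocation, queries arrive one at a time, each offering a reward for a bundle of limited resources. Each must be accepted or rejected on arrival. A policy is judged by its *regret*, the expected reward it loses against the best allocation in hindsight.

Feng, Jiang and Wang (2026), henceforth FJW, consider this problem with very little data. The arrival probabilities change arbitrarily over time, the reward distributions are unknown, and the history consists of one query type per period. Their main theorem gives an explicit $O(\log^3T)$ regret bound. It involves the numbers of types and resources, bounds on the rewards and their densities, and the minimum arrival probability. It does not involve the bundles that the types consume.

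Such a guarantee would mean that the way products share resources has no bearing on the cost of uncertainty. However, making room for one unexpected query may require exchanging many queries of other types, and an online policy cannot undo its past decisions. This leads to our question:

> *Can a polylogarithmic regret guarantee be independent of the consumption matrix? If not, which property of the matrix determines the regret, and at what rate?*

### 1.1. Our Main Results and Contributions

Let $\kappa(A)$ be the circuit imbalance defined in Section 2, and put
$$\Psi(\kappa,T)=\min\big\{\sqrt T,\ \kappa^2\log^2(e+T/\kappa^4)\big\}.$$

> **Main Result.** Fix the distributional parameters. For $\kappa\ge2$, the minimax regret over matrices with $\kappa(A)\le\kappa$ is $\Theta(\Psi(\kappa,T))$. For each individual matrix with $\kappa(A)\ge2$, it is $\Theta(\kappa(A)^2\log^2T)$ as $T\to\infty$. The implied constants do not depend on the matrix.

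**Lower Bounds.** Theorem 1 proves the lower bound for every matrix. Theorem 2 proves the bound $\Psi(\kappa,T)$ with two resources and three types. Both hold for stationary arrivals and known distributions, so more samples cannot help. Taking $\kappa\asymp T^{1/4}$ shows that the explicit bound in FJW's Theorem 4 fails for every policy. Section 4 identifies the step of its proof that breaks.

**A Matching Single-Sample Policy.** Theorem 3 attains $O(\Psi(\kappa,T))$ in FJW's type-only model. For a fixed matrix, this establishes their qualitative conclusion and improves $\log^3T$ to $\log^2T$. Uniformly over all matrices, it gives $O(\sqrt T)$, with no logarithm and no dependence on the number of resources.

**Two Resources per Query versus Three.** Theorem 4 treats $0/1$ matrices. If each query uses at most two resources, the matrix affects the bound by at most a constant factor. With three, the coefficient of $\log^2T$ can be exponential in the number $m$ of resources. Without a sparsity restriction, its worst-case value is $m^{(1+o(1))m}$.

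The closest lower bounds are due to Zhang. Zhang (2026a) proves $\Omega(\log^2T)$ for the multi-secretary problem with a gap in the reward support, using Bellman certificates. That problem has one resource and unit consumption. Our proof uses Jensen's and Hardy's inequalities instead, which lets us track the matrix and the transition at $T\asymp\kappa^4$.

Li and Zhang (2026, Section 3.2) report another construction of Zhang: finite-type network instances whose regret is exponential in $m$ at a suitably chosen horizon. We know that result only through their account, and we claim no priority for exponential dependence as such. Our contribution is a matching characterization for continuous rewards, valid matrix by matrix.

**Table 1.** Results for finitely many consumption vectors and bounded reward densities.

| | Information | Matrix | Regret |
|---|---|---|---|
| Jiang, Ma and Zhang (2025) | known distributions | fixed | $O(\log^2T)$ |
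| Zhang (2026a) | known distributions | one resource, unit sizes | $\Omega(\log^2T)$ |
| FJW, as stated | one type-only sample | uniform over all $A$ | $O(\log^3T)$ |
| This paper | either | each $A$ with $\kappa(A)\ge2$ | $\Theta(\kappa(A)^2\log^2T)$ |
| This paper | either | worst case with $\kappa(A)\le\kappa$ | $\Theta(\Psi(\kappa,T))$ |

### 1.2. Other Related Literature

**Re-solving and Logarithmic Regret.** Li and Ye (2022) and Bray (2025) analyze regret through dual prices. Identity (2) below is a standard decomposition of that kind. Our policy uses the semi-fluid benchmark of Jiang, Ma and Zhang (2025). It rounds service probabilities near $0$ and $1$, as they and FJW do; related devices appear in Bumpensanti and Wang (2020) and Besbes, Kanoria and Kumar (2025). Telescoping against a hindsight benchmark follows Vera and Banerjee (2021). Zhang (2026b) obtains polynomial lower bounds from a different source, namely continuously distributed consumption.

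**Allocation from One Sample.** Balseiro et al. (2023) and Ghuge, Singla and Wang (2025) use samples that include rewards. With such samples, Xu et al. (2026) obtain $O(\log^2T)$ regret under smooth non-stationarity and a non-degeneracy condition. We need neither assumption. As in FJW, however, each type's reward distribution is fixed over time.

**Circuits and Proximity.** Ekbatani, Natura and Végh (2022) survey circuit imbalance measures. Our Lemma 3 adapts the proximity technique of Cook et al. (1986) and Hochbaum and Shanthikumar (1990).

## 2. Preliminaries

There are $m$ resources with capacities $C\in\mathbb R^m_{\ge0}$, $n$ query types, and $T\ge3$ periods. Type $j$ consumes column $a_j$ of $A\in\mathbb R_{\ge0}^{m\times n}$. Independently in each period $t$, a type $j_t\sim P_t$ and a reward $r_t\sim F_{j_t}$ are drawn and revealed. The policy then chooses $X_t\in\{0,1\}$, subject to $\sum_ta_{j_t}X_t\le C$. Its regret is
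$$\mathbb E[\mathrm{OPT}]-\mathbb E\sum_tr_tX_t,$$
where $\mathrm{OPT}$ is the best feasible integral reward in hindsight.

**Assumption 1.** Each $F_j$ is supported on a closed interval in $(0,\bar r]$, on which its density lies in $[\alpha,\beta]$.

**Assumption 2.** $P_t(j)\ge\gamma>0$ for all $t$ and $j$. In particular, $n\le1/\gamma$.

We take $\alpha\le1\le\beta$ and $\bar r\ge3$, so that uniform distributions on unit intervals in $(0,3]$ are allowed.

**Type-Only Samples and Minimax Regret.** The policy knows $A,C,T$ and $\gamma$. It also receives samples $\hat j_t\sim P_t$, one per period, independent of each other and of the arrivals. Define
$$\mathcal R_T(A)=\sup_C\ \inf_{\text{policies}}\ \sup_{(P_t),(F_j)}\ \text{regret}.$$
Our lower bounds also hold for *informed* policies. These know the distributions and may use any side information or randomness that is independent of the arrivals.

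**Circuit Imbalance.** A *basis* is a pair of nonempty sets $S\subseteq[m]$, $J\subseteq[n]$ such that $A_{S,J}$ is square and nonsingular. Define
$$\kappa(A)=\max\Big\{1,\ \max_{(S,J)\text{ a basis}}\ \max_{k\in[n]}\big\|A_{S,J}^{-1}A_{S,k}\big\|_\infty\Big\}.$$
This is the circuit imbalance of $[A\ \ I]$ with ratios taken only between coordinates that belong to types. It does not depend on the units in which resources are measured.

**Conventions.** Logarithms are natural unless marked. The letter $K$ denotes a quantity bounded by a fixed polynomial in $1/\alpha,\beta,1/\gamma,\bar r$. It may change from line to line, but never depends on $m,A,C,\kappa$ or $T$.

## 3. A Basis-Dependent Lower Bound Framework

All our lower bounds come from one construction. Fix a basis $(S,J)$ and write
$$B=A_{S,J},\qquad M=B^{-1}A_{S,[n]}.$$
The rows of $M$ are indexed by $J$. Fix $j_0\in J$ such that $\kappa_0:=\max_k|M_{j_0k}|\ge2$, and let $y$ be row $j_0$ of $B^{-1}$.

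Choose resource prices $\lambda\in\mathbb R^S_{>0}$ such that $p_j:=\lambda\cdot A_{S,j}\le1$ for every type $j$. Note that $p_j>0$ for $j\in J$. Define
$$\rho_j=\sum_{k\in[n]}|M_{jk}|,\qquad \Gamma=\sum_{j\in J}\rho_j^2,\qquad H=\max\Big\{\kappa_0,\max_{i\in S}\frac{|y_i|}{\lambda_i}\Big\},\qquad T_*=nH^2\kappa_0^2,$$
and
$$\mu=T/n,\qquad \ell=\log(nT/\kappa_0^4),\qquad \tau=\sqrt{3\mu\ell}.$$
We assume
$$T\ge2^{38}T_*\qquad\text{and}\qquad T\ge12n\Gamma\ell.\tag{1}$$
These conditions imply $\ell\ge1$, $\mu\ge1$, and $2\tau\rho_j\le\mu$ for all $j\in J$.

**The Hard Instance.**

- Types are i.i.d. uniform on $[n]$.
- A type $j\in J$ has reward uniform on $[p_j,p_j+1]$. A type $k\notin J$ has reward uniform on $[2,3]$.
- The capacities in $S$ are $C_S=A_{S,[n]}x^0$, where $x^0_j=\mu-\tau\rho_j$ for $j\in J$ and $x^0_k=\mu$ for $k\notin J$.
- Every other resource has enough capacity to serve all queries.

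**Regret Decomposition.** For feasible decisions $X$, define the *waste*
$$
\begin{aligned}
\Lambda(X)&=\lambda\cdot\Big(C_S-\sum_tA_{S,j_t}X_t\Big)+\sum_t(r_t-p_{j_t})(1-X_t)\\
&=\lambda\cdot C_S+\sum_t(r_t-p_{j_t})-\sum_tr_tX_t .
\end{aligned}\tag{2}
$$
Every term in the first line is nonnegative. By the second line, regret equals the expected waste of the policy minus the expected minimum waste in hindsight. We bound these two quantities separately in Appendix A.

**Lemma 1 (online waste).** *Under (1), every informed policy satisfies $\mathbb E\Lambda\ge2^{-19}\kappa_0^2\log^2(T/T_*)$.*

**Lemma 2 (offline waste).** *Under (1), $\mathbb E\min_X\Lambda(X)\le17\,\Gamma\ell+9n$.*

Consequently, every informed policy satisfies
$$\text{regret}\ \ge\ 2^{-19}\kappa_0^2\log^2(T/T_*)-17\,\Gamma\log(nT/\kappa_0^4)-9n.\tag{3}$$

**Key Aspects of the Proof.** Measure inventory in the direction $y$. Over the last $s$ periods, demand in this direction fluctuates by at least order $\kappa_0\sqrt{s/n}$. The only cheap correction is to reject a query of type $j_0$, which moves the inventory by one unit and always in the same direction.

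To guard against a fluctuation that it cannot correct, the policy must postpone about $\kappa_0\sqrt{sL/n}$ rejections to the last $s$ periods, where $L\asymp\log(T/T_*)$. This holds on order $L$ dyadic scales of $s$. Rejection costs are quadratic in the rejection rate, and Hardy's inequality turns these requirements into a total cost of order $\kappa_0^2L^2$.

## 4. Lower Bounds with Known Distributions

**Theorem 1.** *For every nonnegative matrix $A$ with $\kappa(A)\ge2$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(A)}{\log^2T}\ge2^{-19}\kappa(A)^2 .$$
*The bound also holds for informed policies.*

*Proof.* Choose a basis and a row with $\kappa_0=\kappa(A)$, and any admissible $\lambda$. The quantities $\Gamma$ and $T_*$ do not depend on $T$, so (1) holds for large $T$. Divide (3) by $\log^2T$. ∎

For a bound that is uniform in the horizon, we use the following matrix.

**Example 1.** For $\kappa\ge2$, let
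$$A_\kappa=\begin{pmatrix}1&1&1\\1&1+1/\kappa&2\end{pmatrix}.$$
Here $a_3=\kappa a_2-(\kappa-1)a_1$. Thus, to serve one more query of type 3 with both resources fully used, one gives up $\kappa$ queries of type 2 and takes $\kappa-1$ of type 1.

Bases of size one give ratios of at most $2$. Bases of size two give ratios between entries of the kernel vector $(1-\kappa,\kappa,-1)$. Hence $\kappa(A_\kappa)=\kappa$.

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ with the following property. For all $\kappa\ge2$ and $T\ge T_0$, there is an instance with matrix $A_{\kappa'}$, for some $\kappa'\in[2,\kappa]$, on which every informed policy has regret at least $c\,\Psi(\kappa,T)$. Its types are i.i.d. uniform, its rewards are uniform on unit intervals in $[2/3,3]$, and its capacities are $\Theta(T)$.*

*Proof.* For $A_\kappa$, take $S=J=\{1,2\}$, $j_0=2$ and $\lambda=(1/3,1/3)$. Then
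$$M=\begin{pmatrix}1&0&1-\kappa\\0&1&\kappa\end{pmatrix},\qquad y=(-\kappa,\kappa),$$
so $\kappa_0=\kappa$, $H=3\kappa$, $T_*=27\kappa^4$ and $\Gamma\le4\kappa^2$.

Put $\zeta=T/\kappa^4$. There is an absolute constant $\zeta_0$ such that, for $\zeta\ge\zeta_0$, condition (1) holds and (3) gives
$$\text{regret}\ge\kappa^2\big[2^{-19}\log^2(\zeta/27)-68\log(3\zeta)-7\big]\ge2^{-20}\kappa^2\log^2(e+\zeta).$$

Now suppose $\zeta<\zeta_0$ and $T\ge T_0:=16\zeta_0$. Apply the same bound with $\kappa'=(T/\zeta_0)^{1/4}\in[2,\kappa]$. The regret is at least $2^{-20}\sqrt{T/\zeta_0}$. ∎

**Consequence for the Matrix-Free Bound.** Take $\kappa=T$. The resulting instances have $m=2$, $n=3$, $\gamma=1/3$ and $\bar r=3$, and they satisfy the density bounds with $\alpha=1/2$ and $\beta=2$. For these parameters, the expression in FJW's Theorem 4 is at most an absolute constant times $\log^3T$. Theorem 2 gives $c\sqrt T$, so that expression is not a valid bound for any policy.

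FJW also assume that every type appears in the history. Together with a minimum arrival probability, this can only be read as conditioning on the history. It does not affect our argument, which allows arbitrary independent side information.

The step that fails is in their stability estimate, Lemma 5. Its proof equates each type's marginal reward $F_j^{-1}(1-q_j)$ with its dual price. That equality need not hold when the service probability $q_j$ is $0$ or $1$. In Example 1, type 3 is fully served at a price well below its smallest reward, and changes in its count are amplified by $\kappa$.

## 5. Epoch-Based Thresholds with Type-Only Samples

We now match the lower bounds under arbitrary non-stationarity and unknown rewards.

**Semi-fluid Relaxation.** Let $Q_j=F_j^{-1}$ and $G_j(q)=\int_{1-q}^1Q_j(u)\,du$. For counts $b$ and capacities $c$, define
$$\Phi_b(x)=\sum_jb_jG_j(x_j/b_j),\qquad V(b,c)=\max\{\Phi_b(x):0\le x\le b,\ Ax\le c\}.$$
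Terms with $b_j=0$ are zero.

Given $\nu\ge2$ observed rewards of type $j$, let $\hat Q_j$ be the piecewise linear function that maps $(i-1)/(\nu-1)$ to the $i$-th smallest observation. It is strictly increasing almost surely. Define $\hat G_j$ from $\hat Q_j$ in the same way as $G_j$. For $b>0$, let $\hat x(b,c)$ be the unique maximizer of the program above with $\hat G_j$ in place of $G_j$.

**Algorithm 1 (Epoch Threshold Policy).** The input includes a number $\kappa\ge\kappa(A)$. Put $h_0=\lceil2^{24}\gamma^{-8}\log T\rceil$ and reject the first $h_0$ queries. Then repeat the following steps, where $t$ periods have elapsed, $s=T-t$ remain, and $c$ is the remaining capacity.

1. If $s<12h_0/\gamma$, reject all remaining queries. Otherwise start an epoch of length $h=\min\{t,\lfloor\gamma s/12\rfloor\}$.
2. Form each $\hat Q_j$ from all rewards seen so far. Let $\hat b_j$ count type $j$ among the historical samples for the last $s$ periods. If some $\hat b_j=0$ or some type has fewer than two observed rewards, reject the whole epoch.
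3. Compute $\hat q_j=\hat x_j(\hat b,c)/\hat b_j$ and
$$\varepsilon=\frac8\gamma\sqrt{\frac{\log T}{h}},\qquad \ell_s=\max\{0,\log(s/\kappa^4)\},\qquad\theta=2\varepsilon+\frac{16\kappa}{\gamma^2}\sqrt{\frac{\ell_s}{s}}.$$
4. Set the threshold of type $j$ to $+\infty$ if $\hat q_j\le\theta$, to $0$ if $\hat q_j\ge1-\theta$, and to $\hat Q_j(1-\hat q_j)$ otherwise.
5. During the epoch, accept each query that meets its threshold and fits in the remaining capacity.

Since $\log z\le\sqrt z$, we have $\kappa^2\ell_s/s\le s^{-1/2}$. Together with $s\ge h\ge h_0$, this gives $\theta<1/2$, so Step 4 is unambiguous.

**Theorem 3.** *Under Assumptions 1 and 2, for every $A$, $C$ and $\kappa\ge\kappa(A)$, Algorithm 1 has regret at most $K\,\Psi(\kappa,T)$.*

Theorems 1–3 give the Main Result. In its worst-case statement, $\gamma\le1/3$ is fixed and the matrices have at most $1/\gamma$ columns.

**Key Aspects of the Proof.** Errors in the counts can be amplified by the matrix, while errors in the reward distributions have a matrix-free cost. The next two lemmas make this precise.

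**Lemma 3 (count errors).** *For all $b,b'>0$ and $c\ge0$,*
$$\|\hat x(b,c)-\hat x(b',c)\|_\infty\le\kappa(A)\,\|b-b'\|_1 .$$

**Lemma 4 (reward errors).** *If $\sup_u|F_j(\hat Q_j(u))-u|\le\varepsilon$ for all $j$, then*
$$V(b,c)-\Phi_b(\hat x(b,c))\le\frac{\beta}{2\alpha^2}\,\varepsilon^2\|b\|_1 .$$

When the historical counts are accurate, Lemma 3 shows that the rounded decisions extend to a nearly optimal hindsight solution. When they are inaccurate, we truncate the sample solution instead. This costs only the size of the count error, whatever the matrix. The second comparison yields both the $\sqrt T$ cap and the ratio $T/\kappa^4$ inside the logarithm. The proofs are in Appendix B.

## 6. Networks with Unit Consumption

Example 1 uses nearly parallel columns. The same amplification occurs when all consumptions are $0$ or $1$, as for itineraries in an airline network.

**Theorem 4.** *Fix $\alpha,\beta,\bar r$ and consider $0/1$ matrices.*

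1. *If every column has at most two ones, then $\kappa(A)\le2$ and $\mathcal R_T(A)\le K\log^2T$.*
2. *There is an absolute constant $\zeta_1$ with the following property. For each $h\ge1$, some matrix with $m=3h+1$, $n=3h+2$ and at most three ones in each row and column satisfies*
$$\mathcal R_T(A)\ge2^{-20}\,4^h\log^2\frac{T}{n16^h}\qquad\text{for all }T\ge\zeta_1n^216^h.$$
*In particular, $O(\log T)$ resources and equally likely types can force regret $\Omega(\sqrt T/\log T)$.*
3. *If $1/\gamma\ge m+1$ is bounded by a polynomial in $m$, then*
$$\max_{A\in\{0,1\}^{m\times(m+1)}}\ \liminf_{T\to\infty}\frac{\mathcal R_T(A)}{\log^2T}=m^{(1+o(1))m}.$$
*The same holds with $\limsup$.*

Part 2 rules out any bound polynomial in $m$, $n$, $1/\gamma$ and $\log T$, even for sparse $0/1$ matrices. The proof is in Appendix C.

## 7. Conclusion and Future Directions

The best guarantee that ignores the consumption matrix in FJW's model is $\Theta(\sqrt T)$. Polylogarithmic regret is attainable for each fixed matrix, and its coefficient is the square of the circuit imbalance. One type-only sample per period achieves the same worst-case order in $\kappa$ and $T$ as full knowledge of the distributions.

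Our bounds differ by a polynomial in the distributional parameters, including $1/\gamma\ge n$, and we have not optimized it. Algorithm 1 also needs an upper bound on $\kappa(A)$. It would be useful to have a policy that adapts to the bases that matter for the instance at hand.

## Appendix A. Missing Proofs in Section 3

### Proof of Lemma 1

Let $W=\mathbb E\Lambda$, and set
$$L=\Big\lfloor\tfrac18\log_2\frac{T}{2^{11}T_*}\Big\rfloor,\qquad s_0=2^{10}64^LT_* .$$
By (1), $L\ge\frac1{16}\log_2(T/T_*)\ge1$. Also $T\ge2s_04^L$. It suffices to prove $W\ge2^{-11}\kappa_0^2L^2$, so we may assume $W\le\kappa_0^2L^2$.

**Step 1: projection onto one direction.** Put $w_k=y\cdot A_{S,k}=M_{j_0k}$. Then $w_{j_0}=1$, $w_j=0$ for the other $j\in J$, and $|w_k|\le\kappa_0$ for all $k$. Define
$$I_t=\mathbf 1\{j_t=j_0,\ X_t=0\},\qquad Z=y\cdot C_S-\sum_tw_{j_t}+\sum_tI_t .$$
Let $c^{\rm end}\ge0$ be the final inventory of the resources in $S$. Then
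$$Z=y\cdot c^{\rm end}-\sum_{t:\,j_t\notin J}w_{j_t}(1-X_t).$$
We have $|y\cdot c^{\rm end}|\le H\,\lambda\cdot c^{\rm end}$. Each rejected query with type outside $J$ contributes at least $1$ to $\Lambda$. Therefore $|Z|\le H\Lambda$, and
$$\mathbb E|Z|\le HW.\tag{4}$$

**Step 2: demand fluctuations.** Let $\xi_t=w_{j_t}-\mathbb Ew_{j_t}$ and $\Xi_s=\sum_{t>T-s}\xi_t$. We have $|\xi_t|\le2\kappa_0$. One of the values $w_k$ equals $1$ and another has absolute value $\kappa_0\ge2$, so
$$\sigma^2:=\operatorname{Var}\xi_t\ge\frac{(\kappa_0-1)^2}{2n}\ge\frac{\kappa_0^2}{8n}.$$

For $s_0\le s\le T$, split the last $s$ periods into $L$ blocks, each of length at least $s/(2L)\ge2^{19}n$. In a block of length $h$, the Berry–Esseen error is at most $2\kappa_0/(\sigma\sqrt h)\le2^{-7}$. A standard normal variable is below $-1/2$ with probability greater than $0.3$. Hence the block sum is at most $-\sigma\sqrt h/2$ with probability at least $1/4$. The blocks are independent, so
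$$\mathbb P\Big(-\Xi_s\ge\frac{\kappa_0}{8}\sqrt{sL/n}\Big)\ge4^{-L}.\tag{5}$$

**Step 3: rejections must be postponed.** Let $u_t=\mathbb EI_t$ and $U_s=\sum_{t>T-s}u_t$. Define $Z_s$ by
$$Z=Z_s-\Xi_s+\sum_{t>T-s}I_t .$$
The variable $Z_s$ is determined by the types and decisions of the first $T-s$ periods. It is therefore independent of $\Xi_s$. By (4),
$$\mathbb EZ_s=\mathbb EZ-U_s\ge-HW-U_s.$$
Using $I_t\ge0$, then Jensen's inequality in $Z_s$, and then (5), we obtain
$$HW\ge\mathbb E(Z_s-\Xi_s)^+\ge\mathbb E(-\Xi_s-HW-U_s)^+\ge4^{-L}\Big(\frac{\kappa_0}8\sqrt{sL/n}-HW-U_s\Big).$$
Since $L^3\le4^L$ and $s\ge s_0$,
$$(4^L+1)HW\le2\cdot4^LH\kappa_0^2L^2\le\frac{\kappa_0}{16}\sqrt{sL/n}.$$
It follows that
$$U_s\ge\frac{\kappa_0}{16}\sqrt{sL/n}\qquad(s_0\le s\le T).\tag{6}$$

**Step 4: the cost of postponing.** For $z\ge0$, we have $\mathbb P(I_t=1,\ r_t-p_{j_0}\le z)\le z/n$. Thus
$$\mathbb E[(r_t-p_{j_0})I_t]\ge\int_0^\infty(u_t-z/n)^+dz=\frac n2u_t^2 .$$
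Hardy's inequality (Hardy, Littlewood and Pólya 1952, Theorem 326) states that
$$\sum_s\Big(\frac{v_1+\dots+v_s}{s}\Big)^2\le4\sum_sv_s^2$$
for nonnegative $v_s$. Apply it to $v_s=u_{T-s+1}$ and use (6):
$$W\ge\frac n2\sum_tu_t^2\ge\frac n8\sum_{s_0\le s\le T}\frac{U_s^2}{s^2}\ge2^{-11}\kappa_0^2L\log\frac{T}{2s_0}\ge2^{-11}\kappa_0^2L^2.\qquad∎$$

### Proof of Lemma 2

Let $N_j$ be the number of arrivals of type $j$, and let $N_j(v)$ count those with reward above $v$. Put $\Delta_j=(|N_j-\mu|-\tau)^+$.

Since $\tau\le\mu$, Bernstein's inequality gives
$$\mathbb P(|N_j-\mu|>\tau)\le2e^{-\tau^2/(3\mu)}=2e^{-\ell}.$$
By Cauchy–Schwarz,
$$\sum_j\mathbb E\Delta_j\le n\sqrt{2\mu e^{-\ell}}=\sqrt2\,\kappa_0^2.\tag{7}$$

**A hindsight allocation.** For $k\notin J$, let $x_k$ be the projection of $N_k$ onto $[\mu-\tau,\mu+\tau]$. For $j\in J$, set
$$x_j=x_j^0-\sum_{k\notin J}M_{jk}(x_k-\mu).$$
Then $A_{S,[n]}x=C_S$. Since $\sum_{k\notin J}|M_{jk}|=\rho_j-1$, we also have
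$$0\le\mu-2\tau\rho_j\le x_j\le\mu-\tau\qquad(j\in J).\tag{8}$$

Accept the best $\min\{\lfloor x_j\rfloor,N_j\}$ queries of each type $j$. This is feasible, and type $j$ earns at least $\int_0^3\min\{x_j,N_j(v)\}\,dv-3$. Now use the second line of (2), the equality $\lambda\cdot C_S=\sum_jp_jx_j$, and $N_j(v)=N_j$ for $v<p_j$. This gives
$$\Lambda\le3n+\sum_j\Big[p_j(x_j-N_j)^++\int_{p_j}^3(N_j(v)-x_j)^+dv\Big].\tag{9}$$

**Bounding the terms.** For $k\notin J$, we have $|x_k-N_k|=\Delta_k$, so the bracket is at most $3\Delta_k$.

For $j\in J$, its first term is at most $\Delta_j$ by (8). The integrand vanishes for $v>p_j+1$. For $v=p_j+z$ with $z\in[0,1]$, put $D_z=N_j(v)-\mu(1-z)$. By (8),
$$(N_j(v)-x_j)^+\le(2\tau\rho_j-\mu z/2)^++(D_z-\mu z/2)^+ .$$
The first term integrates to at most $4\tau^2\rho_j^2/\mu=12\ell\rho_j^2$.

The variable $D_z$ is a centered binomial with variance at most $\mu$, so $\mathbb ED_z^4\le4\mu^2$. Hence $\mathbb E(D_z-a)^+\le\min\{\sqrt\mu,4\mu^2/a^3\}$ for $a>0$. The expected integral of the second term is therefore at most
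$$\frac2\mu\int_0^\infty\min\{\sqrt\mu,4\mu^2/a^3\}\,da\le6 .$$

Substituting in (9) and using (7) gives $\mathbb E\Lambda\le12\Gamma\ell+5\kappa_0^2+9n$. Finally, $\kappa_0^2\le\Gamma\ell$. ∎

## Appendix B. Missing Proofs in Section 5

We first record three properties of the relaxation.

**Curvature.** The derivative $G_j'(q)=Q_j(1-q)$ has slopes in $[-1/\alpha,-1/\beta]$. Hence, for $q,q'\in[0,1]$,
$$-\frac{(q'-q)^2}{2\alpha}\le G_j(q')-G_j(q)-G_j'(q)(q'-q)\le-\frac{(q'-q)^2}{2\beta}.\tag{10}$$

**Truncation.** We have
$$b_jG_j(x_j/b_j)=\int_0^{\bar r}\min\{x_j,\ b_j(1-F_j(v))\}\,dv.$$
If $x$ is feasible for $(b',c)$, then the coordinatewise minimum $x\wedge b$ is feasible for $(b,c)$. The integral formula gives
$$\Phi_b(x\wedge b)\ge\Phi_{b'}(x)-\bar r\|b-b'\|_1,\qquad |V(b,c)-V(b',c)|\le\bar r\|b-b'\|_1.\tag{11}$$

**Benchmark.** If $N$ is the vector of realized type counts, then
$$\mathbb E[\mathrm{OPT}]\le\mathbb EV(N,C).\tag{12}$$
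To see this, condition on all types. A type-$j$ query that the hindsight optimum accepts with probability $q$ contributes at most $G_j(q)$ in expectation. The expected accepted counts are feasible for $(N,C)$, so concavity gives (12).

### Proof of Lemma 3

A nonzero vector of a subspace is *elementary* if its support is minimal under inclusion. Every vector of the subspace is a sum of elementary vectors that *conform* to it: each nonzero coordinate of a summand has the same sign as that coordinate of the sum (Rockafellar 1969). We apply this to the subspace $\{(g,Ag):g\in\mathbb R^n\}$.

Let $(g,Ag)$ be elementary, with $I=\operatorname{supp}g$ and $S_0=\{i:(Ag)_i=0\}$. By minimality, the kernel of $A_{S_0,I}$ is spanned by $g_I$. Fix $k\in I$ and put $J=I\setminus\{k\}$. If $J$ is nonempty, the columns of $A_{S_0,J}$ are independent. Thus some $S\subseteq S_0$ makes $(S,J)$ a basis, and $g_J=-g_kA_{S,J}^{-1}A_{S,k}$. In all cases,
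$$\|g\|_\infty\le\kappa(A)|g_k|\qquad\text{for every }k\in\operatorname{supp}g.\tag{13}$$

Write $x=\hat x(b,c)$, $x'=\hat x(b',c)$, $q_k=x_k/b_k$ and $q'_k=x'_k/b'_k$. Decompose $(x'-x,A(x'-x))$ into conforming elementary vectors. We claim that each summand $g$ has an index $k(g)\in\operatorname{supp}g$ at which $g_k(q'_k-q_k)\le0$.

Suppose not. Then $g_k>0$ implies $q_k<1$ and $q_k'>0$, while $g_k<0$ implies $q_k>0$ and $q_k'<1$. By conformity, $(Ag)_i>0$ implies $(Ax)_i<c_i$, and $(Ag)_i<0$ implies $(Ax')_i<c_i$. So $g$ is a feasible direction at $x$, and $-g$ is a feasible direction at $x'$, in their respective programs. Optimality gives
$$\sum_kg_k\hat G_k'(q_k)\le0\le\sum_kg_k\hat G_k'(q_k').$$
But each $\hat G'_k$ is strictly decreasing, so $g_k(\hat G_k'(q_k)-\hat G_k'(q_k'))>0$ on the support of $g$. This contradiction proves the claim.

For $k=k(g)$, the difference
$$x_k'-x_k=b_k'(q_k'-q_k)+q_k(b_k'-b_k)$$
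has the sign of $g_k$. Its first term is zero or has the opposite sign. Hence $|x_k'-x_k|\le|b_k'-b_k|$. Conformity also gives $\sum_g|g_k|=|x_k'-x_k|$. Grouping the summands by $k(g)$ and using (13),
$$\|x'-x\|_\infty\le\kappa(A)\sum_g|g_{k(g)}|\le\kappa(A)\|b-b'\|_1.\qquad∎$$

### Proof of Lemma 4

The values of $\hat Q_j$ lie in the support of $F_j$, so $\|\hat G_j'-G_j'\|_\infty\le\varepsilon/\alpha$. Let $x^*$ attain $V(b,c)$. Put $q_j=\hat x_j(b,c)/b_j$ and $e_j=x_j^*/b_j-q_j$.

Optimality of $\hat x$ gives $\sum_jb_j\hat G_j'(q_j)e_j\le0$. By (10),
$$\Phi_b(x^*)-\Phi_b(\hat x)\le\sum_jb_j\Big(\frac\varepsilon\alpha|e_j|-\frac{e_j^2}{2\beta}\Big)\le\frac{\beta\varepsilon^2}{2\alpha^2}\|b\|_1.\qquad∎$$

### Proof of Theorem 3

The epoch boundaries are deterministic. Fix an epoch and use the notation of Algorithm 1. Let $d$ be the actual type counts in the epoch, $b'$ the counts after it, and $b=d+b'$. Let $Y_j$ count the type-$j$ queries in the epoch that meet their threshold, whether or not they fit. Let $\pi_j$ be the probability that a fresh type-$j$ reward meets that threshold.

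**Step 1: a good event.** Let $\mathcal E$ be the event that the following hold for all $j$:

- (a) Type $j$ has appeared at least $\gamma t/2$ times, and $\hat b_j\ge\gamma s/2$, $d_j\ge\gamma h/2$, $b_j'\ge\gamma(s-h)/2$.
- (b) $|b_j-\hat b_j|\le\varepsilon\gamma s/2$.
- (c) $\sup_u|F_j(\hat Q_j(u))-u|\le\varepsilon$.
- (d) $|Y_j/d_j-\pi_j|\le\varepsilon$.

Each condition in (a) fails with probability at most $e^{-\gamma h/8}\le T^{-3}$, by Chernoff's bound.

The difference $b_j-\hat b_j$ is a sum of $s$ independent centered variables in $[-1,1]$. Hence
$$\mathbb P(|b_j-\hat b_j|>z)\le2e^{-z^2/(2s)},\tag{14}$$
and (b) fails with probability at most $2T^{-8}$.

For (c), condition on all actual and historical types, and suppose (a) holds. There are $\nu\ge\gamma h/2$ observations of type $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within $\varepsilon/2$ of $F_j$, except with probability $2e^{-\nu\varepsilon^2/2}\le2T^{-16}$. Interpolation adds an error of at most $2/\nu\le\varepsilon/2$.

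For (d), condition also on the past rewards. Then $Y_j\sim\mathrm{Bin}(d_j,\pi_j)$, and Hoeffding's inequality bounds the failure probability by $2T^{-64}$.

Altogether, $\mathbb P(\mathcal E^c)\le10nT^{-3}$. On $\mathcal E$ we have $b_j\ge\gamma s/2$, and the threshold rule gives
$$|Y_j/d_j-\hat q_j|\le2\theta.\tag{15}$$
Steps 2–4 are deterministic and take place on $\mathcal E$.

**Step 2: a nearly optimal solution close to the plan.** Put $\delta=\|b-\hat b\|_1$ and $\delta_0=(2/\gamma)\sqrt{s\ell_s}$. Define
$$z=\begin{cases}\hat x(b,c),&\delta\le\delta_0,\\ \hat x(\hat b,c)\wedge b,&\delta>\delta_0.\end{cases}$$
In both cases $z$ is feasible for $(b,c)$. In the first case, Lemma 3 gives $|z_j-\hat q_jb_j|\le(\kappa+1)\delta_0$. In the second, $|z_j-\hat q_jb_j|\le|b_j-\hat b_j|\le\varepsilon b_j$. Thus in both cases
$$|z_j/b_j-\hat q_j|\le\theta/2.\tag{16}$$
Lemma 4, together with (11) in the second case, gives
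$$D:=V(b,c)-\Phi_b(z)\le\frac{\beta\varepsilon^2s}{2\alpha^2}+2\bar r\,\delta\,\mathbf 1\{\delta>\delta_0\}.\tag{17}$$

**Step 3: extending the policy's decisions.** Let $\eta=12h/(\gamma s)\le1$, so that $d_j\le\eta b_j/6$. We claim
$$Y\le\eta z,\qquad d-Y\le\eta(b-z).\tag{18}$$

If $\hat q_j\le\theta$, then $Y_j=0$. Otherwise (15) and (16) give $Y_j\le3\hat q_jd_j$ and $z_j\ge\hat q_jb_j/2$. This proves the first inequality.

Similarly, if $1-\hat q_j\le\theta$, then $d_j-Y_j=0$. Otherwise $d_j-Y_j\le3(1-\hat q_j)d_j$ and $b_j-z_j\ge(1-\hat q_j)b_j/2$. This proves the second.

Let $x^*$ attain $V(b,c)$, and put $x=(1-\eta)x^*+\eta z$. By (18), $0\le x-Y\le b'$. In particular $AY\le Ax\le c$, so every query that meets its threshold is accepted. Moreover, $x-Y$ is feasible for $(b',c-AY)$.

**Step 4: the loss in the epoch.** Concavity gives $V(b,c)-\Phi_b(x)\le\eta D$.

Apply the lower bound in (10) at $q=x_j/b_j$ twice: with $q'=Y_j/d_j$ and weight $d_j$, and with $q'=(x_j-Y_j)/b_j'$ and weight $b_j'$. The linear terms cancel. Since $d_j\le b_j'$,
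$$\Phi_b(x)-\Phi_d(Y)-\Phi_{b'}(x-Y)\le\frac1\alpha\sum_jd_j\Big(\frac{Y_j}{d_j}-\frac{x_j}{b_j}\Big)^2.$$

By (15) and (16), $|Y_j/d_j-z_j/b_j|\le3\theta$. Also $|x_j-z_j|\le|x_j^*-z_j|$. Optimality of $x^*$ and (10) give $\sum_j(x_j^*-z_j)^2/b_j\le2\beta D$. The right side above is therefore at most $(2/\alpha)(9h\theta^2+\eta\beta D/3)$. Hence
$$V(b,c)-\Phi_d(Y)-V(b',c-AY)\le K(h\theta^2+\eta D).\tag{19}$$

**Step 5: taking expectations.** Since $n\le1/\gamma$, (14) gives $\mathbb P(\delta>\delta_0)\le2ne^{-2\ell_s}$. Also $\mathbb E\delta^2\le n^2s$. By Cauchy–Schwarz,
$$\mathbb E[\delta\,\mathbf 1\{\delta>\delta_0\}]\le K\sqrt s\,e^{-\ell_s}=K\sqrt s\min\{1,\kappa^4/s\}.$$
The bounds (17) and (19) hold for every $c$. The dependence of $c$ on the historical samples therefore causes no difficulty.

Let $R$ be the reward collected in the epoch, and $\tilde R$ the total reward of the queries that meet their thresholds. Conditioning as for (d) and applying Jensen's inequality gives
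$$\mathbb E\tilde R=\mathbb E\sum_jd_jG_j(\pi_j)\ge\mathbb E\Phi_d(Y).$$
Here an epoch rejected in Step 2 of the algorithm has all thresholds equal to $+\infty$.

On $\mathcal E$ we have $R=\tilde R$. All the rewards and values involved lie in $[0,\bar rT]$, so $\mathcal E^c$ contributes at most $2\bar rT\,\mathbb P(\mathcal E^c)\le K$. Writing $c'$ for the capacity after the epoch, we conclude that
$$\mathbb E[V(b,c)-R-V(b',c')]\le K\Big(\log T+h\,\frac{\kappa^2\ell_s}{s}+h\min\{s^{-1/2},\kappa^4s^{-3/2}\}\Big).\tag{20}$$

**Step 6: summing over epochs.** The left sides of (20) telescope. By (11) and (12), the regret is at most their sum plus $\bar r(h_0+12h_0/\gamma)\le K\log T$, which covers the initial and final rejected periods. It remains to sum the three terms on the right.

*First term.* Each epoch either doubles $t$ or multiplies $s$ by at most $1-\gamma/24$. So there are at most $K\log T$ epochs, and this term sums to at most $K\log^2T$. This is at most $K\Psi(\kappa,T)$, because $\log^2T\le16\sqrt T$ and
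$$\log T\le\log(e+T/\kappa^4)+4\log\kappa\le5\kappa\log(e+T/\kappa^4).$$

*Second term.* Assign to each epoch the $h$ integers $i\in(s-h,s]$. These sets are disjoint, and $i\le s\le2i$ on each. The sum is therefore at most
$$\kappa^2\sum_{i\le T}\frac{\max\{0,\log(2i/\kappa^4)\}}{i}=O\big(\kappa^2\log^2(e+T/\kappa^4)\big).$$
Since $\kappa^2\ell_s/s\le s^{-1/2}$, it is also at most $\sum_{i\le T}i^{-1/2}\le2\sqrt T$.

*Third term.* The same assignment bounds its sum by
$$\sum_{i\le T}\min\{i^{-1/2},\kappa^4i^{-3/2}\}=O(\min\{\sqrt T,\kappa^2\}).$$

All three sums are at most $K\Psi(\kappa,T)$. ∎

## Appendix C. Missing Proof in Section 6

### Proof of Theorem 4

**Part 1.** Let $(S,J)$ be a basis, and let $y$ be row $j_0$ of $A_{S,J}^{-1}$. The equations $y\cdot A_{S,j}=0$ for $j\in J\setminus\{j_0\}$ determine $y$ up to scale. Each has the form $y_i=0$ or $y_i+y_{i'}=0$, so the sign vector of $y$ also solves them.

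Hence all nonzero entries of $y$ have the same absolute value $a$. Since $1=y\cdot A_{S,j_0}$ is an integer multiple of $a$, we have $a\le1$. Thus $|y\cdot A_{S,k}|\le2$ for all $k$, and $\kappa(A)\le2$. This is the familiar half-integrality argument for incidence matrices. Now apply Theorem 3.

**Part 2.** Take resources $\mathsf u_0,\dots,\mathsf u_h$, and $\mathsf v_i,\mathsf w_i$ for $0\le i<h$. The types use the bundles $\{\mathsf u_0\}$, $\{\mathsf u_h\}$ and
$$\{\mathsf u_i,\mathsf v_i\},\qquad\{\mathsf u_i,\mathsf w_i\},\qquad\{\mathsf v_i,\mathsf w_i,\mathsf u_{i+1}\}\qquad(0\le i<h).$$
Let $S$ contain all resources, let $J$ contain all types except $\{\mathsf u_h\}$, and let $j_0=\{\mathsf u_0\}$.

Consider the system $Bz=e_{\mathsf u_h}$, and write $t_i$ for the coefficient of the $i$-th triple.

- Rows $\mathsf v_i$ and $\mathsf w_i$ force both pairs at level $i$ to have coefficient $-t_i$.
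- Row $\mathsf u_h$ gives $t_{h-1}=1$.
- Row $\mathsf u_i$ gives $t_{i-1}=2t_i$ for $0<i<h$.
- Row $\mathsf u_0$ gives $z_{j_0}=2t_0=2^h$.

The solution is unique, so $B$ is nonsingular and $\kappa_0=2^h$. Row $j_0$ of $B^{-1}$ has entries $y_{\mathsf u_i}=2^i$ and $y_{\mathsf v_i}=y_{\mathsf w_i}=-2^i$. With $\lambda\equiv1/3$, we get
$$H=3\kappa_0,\qquad T_*=9n\kappa_0^4,\qquad\Gamma=\sum_{j\in J}(1+|z_j|)^2\le4\sum_{j\in J}z_j^2\le8\kappa_0^2,\qquad n\le2\kappa_0^2 .$$

Put $\zeta=T/(n\kappa_0^4)$. If $\zeta\ge\zeta_1n$ with $\zeta_1\ge1$, then $\ell=\log(n^2\zeta)\le3\log\zeta$. For a sufficiently large absolute constant $\zeta_1$, condition (1) holds and (3) gives
$$\text{regret}\ge\kappa_0^2\big[2^{-19}\log^2(\zeta/9)-408\log\zeta-18\big]\ge2^{-20}\kappa_0^2\log^2\zeta .$$

For the last assertion, take the largest $h$ with $\zeta_1(3h+2)^216^h\le T$. Then $h=O(\log T)$ and $4^h=\Omega(\sqrt T/\log T)$.

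**Part 3.** By Cramer's rule, each entry of $A_{S,J}^{-1}A_{S,k}$ is a ratio of determinants of $0/1$ matrices of order at most $m$. The denominator is a nonzero integer. Hadamard's inequality therefore gives $\kappa(A)\le m^{m/2}$, and Theorem 3 gives the upper bound.

Alon and Vũ (1997) prove that the largest absolute entry in the inverse of an invertible $m\times m$ matrix with $0/1$ entries can be $m^{(1/2+o(1))m}$. Take such a matrix $B$, with that entry in column $i$ of $B^{-1}$. Then $A=[B\ \ e_i]$ has $\kappa(A)\ge m^{(1/2+o(1))m}$, and Theorem 1 gives the lower bound. ∎
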